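# Tight Stage Complexity of Output Feedback Stabilization via Discount Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discount method learns a stabilizing controller by solving a sequence of discounted linear quadratic problems, each warm-started at the solution of the previous one. For static output feedback, the known bound on the number of these stages is linear in $\overline J$, the largest cost of an approximately stationary policy. We ask how many stages are really needed. We give a model-free update rule that uses $O(\sqrt{\overline J})$ stages in every fixed dimension, whichever stationary policies the inner loop returns. We then construct systems with four states, one input and two outputs on which every discount schedule needs $\Omega(\sqrt{\overline J})$ stages. The upper bound becomes dimension-free when the subproblems are solved to near-optimality. For local search it does not: on block-diagonal systems of growing size with diagonal gains, every schedule needs $\Omega(\overline J/\log\overline J)$ stages.

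## 1 Introduction

Policy gradient (PG) methods solve linear quadratic regulator (LQR) problems without a model, but they must start from a stabilizing policy [2]. Discount methods supply one [3–6]. They damp the system until the zero policy is stabilizing, and then alternate between improving the policy and raising the discount factor $\gamma$. We call one such round a *stage*. Every stage requires a full run of PG.

Zhang, Chi, Wang and Ye [1] recently extended this approach to static output feedback (SOF). There PG only reaches $\epsilon$-stationary policies, so their guarantee is expressed through the largest cost $\overline J$ of such a policy. Starting from $\gamma_0$, their algorithm ends within $O(\overline J\log(1/\gamma_0))$ stages. The reason is that a policy of cost $J$ has a stability margin of order at least $1/J$. This is sharp for a single policy, but it does not say whether stationary policies can stay so close to instability over a whole range of discount factors. This leads to our question: *How many stages does the discount method need for output feedback under the best choice of discount factors?*

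Two features of output feedback complicate the answer. Stationary policies lie on several branches, and the inner loop may jump between them, so the cost need not increase from stage to stage. Also, an optimal SOF policy can keep a pole near the stability boundary over a long range of discount factors. Our contributions are as follows.

- **Square-Root Update Rule.** We choose the next discount factor from a time-weighted cost, estimated from the rollouts that already estimate the cost. In fixed dimension, the rule needs $O(\sqrt{\overline J}+\log(1/\gamma_0))$ stages. In every dimension it also retains the bound of [1] (Theorem 1).
- **Matching Lower Bound.** On an explicit family of four-state systems, every schedule needs $\Omega(\sqrt{\overline J})$ stages. This holds even with a known model and exact solutions of the subproblems (Theorem 3).
- **Role of the Dimension.** With near-optimal inner solutions, a square-root bound holds with absolute constants (Theorem 2). With local search over diagonal gains, the linear bound is optimal up to a logarithm among dimension-free bounds (Theorem 4).

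The closest earlier work falls into two groups.

- **Stage Counts of Discount Methods.** Lamperski [3] gave asymptotic guarantees for state feedback. Perdomo, Umenberger and Simchowitz [4] bounded the number of stages by the fourth power of the optimal cost times $\log(1/\gamma_0)$. Their scheme has been adapted to domain randomization [7, 8]. Zhao, Fu and You [5] introduced an explicit rule with a linear bound, which underlies [1, 6]. To our knowledge, no sublinear bound and no lower bound over all schedules was known for SOF.
- **Continuation Methods.** Homotopies for fixed-structure controllers are classical [9]. Feng and Lavaei [10] studied how locally optimal decentralized controllers move and jump under damping, without counting steps. SOF stabilization is NP-hard in general [11], but that does not explain a slowdown in fixed dimension. Our square root has an analogue in adaptive simulated annealing [12]. To control jumps, we borrow the idea of following a semialgebraic curve of near-critical points from quantitative Sard theory and from length bounds for gradient trajectories [13, 14].

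**Notation.** We write $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral radius, spectral norm and Frobenius norm. The smallest nonzero singular value of $C$ is $\sigma_C$, and $v^*$ is the conjugate transpose of $v$. Gradients are taken with respect to the policy. In proofs, constants hidden by $O(\cdot)$ are absolute.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

We study the system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $\rho(A)\ge1$.

**Assumption 1.** The initial state satisfies $\mathbb Ex_0=0$, $\mathbb Ex_0x_0^\top=I$ and $\|x_0\|\le d$.

The cost matrices are scaled so that $Q\succeq I$ and $R\succeq I$. Let $A_K=A-BKC$ and $H_K=Q+C^\top K^\top RKC$. For $\gamma>0$, the discounted cost is
$$J_\gamma(K)=\sum_{t\ge0}c_t,\qquad c_t=\gamma^t\,\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]=\gamma^t\|H_K^{1/2}A_K^t\|_F^2 .$$
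It is finite exactly on $\mathcal S_\gamma=\{K:\gamma\rho(A_K)^2<1\}$. Fix $0<\gamma_0<\rho(A)^{-2}$ and put $L=\log(1/\gamma_0)$. Following [1], let
$$\mathcal K_\epsilon=\{(\gamma,K):\gamma\in[\gamma_0,1],\ K\in\mathcal S_\gamma,\ \|\nabla J_\gamma(K)\|_F\le\epsilon\},\qquad \overline J=\sup_{\mathcal K_\epsilon}J_\gamma(K).$$
We also write $J^\star_\gamma=\inf_KJ_\gamma(K)$, which is nondecreasing in $\gamma$.

**Assumption 2.** $\overline J<\infty$ and $\epsilon\le\sigma_C$.

**Remark 1.** Finiteness of $\overline J$ is also needed in [1, Theorem 2]. The condition on $\epsilon$ ties the tolerance to the units of the output. Decreasing $\epsilon$ cannot increase $\overline J$.

**Definition 1** (Discount Chain). A discount chain with $k'$ stages consists of numbers $\gamma_0<\dots<\gamma_{k'-1}<1\le\gamma_{k'}$ and policies $K_1,\dots,K_{k'}$ such that
$$(\gamma_k,K_{k+1})\in\mathcal K_\epsilon\quad\text{and}\quad K_{k+1}\in\mathcal S_{\gamma_{k+1}},\qquad 0\le k<k'.$$

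Thus each stage ends at an $\epsilon$-stationary policy, which has finite cost in the next stage. The last policy stabilizes (1). Every successful run of the algorithm of [1] is a discount chain.

**Objective:** Determine the worst-case growth of $k'$ with $\overline J$, and attain it using only system rollouts.

### 2.2 The Time-Weighted Cost

For $K\in\mathcal S_\gamma$, define
$$W_\gamma(K)=\sum_{t\ge1}t\,c_t=\gamma\,\partial_\gamma J_\gamma(K),\qquad T_\gamma(K)=\sqrt{1+W_\gamma(K)}.\tag{2}$$
The next two lemmas are proved in Appendix A. They show that $\log\gamma$ can safely be increased by an amount of order $1/T_\gamma(K)$, which is at least $1/J_\gamma(K)$.

**Lemma 1.** For $K\in\mathcal S_\gamma$, we have $c_{t+l}\le c_tc_l$ for all $t,l\ge0$. Moreover, each of $\|KC\|_F^2$, $(1-\gamma\rho(A_K)^2)^{-1}$ and $T_\gamma(K)$ is at most $J_\gamma(K)$.

**Lemma 2** (Safe Step). Let $K\in\mathcal S_\gamma$ and $0\le h\le1/(6T_\gamma(K))$. Then $K\in\mathcal S_{e^h\gamma}$, and
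$$J_{e^h\gamma}(K)\le\tfrac32J_\gamma(K),\qquad J_{e^{-h}\gamma}(K)\le J_\gamma(K)-\tfrac13hW_\gamma(K).$$

## 3 Algorithm Design

### 3.1 Estimating the Time-Weighted Cost

From $N$ independent rollouts of length $\tau$, let $\widehat c_t$ be the sample mean of $\gamma^t(x_t^\top Qx_t+u_t^\top Ru_t)$. Set
$$\widehat J=\sum_{t<\tau}\widehat c_t,\qquad \widehat W=\sum_{t<\tau}t\,\widehat c_t,\qquad \widehat T=\sqrt{1+3\widehat W}.$$
The following lemma, also proved in Appendix A, parallels the cost estimate in [5].

**Lemma 3.** Let $K\in\mathcal S_\gamma$, $\tau\ge6J_\gamma(K)$ and $N\ge5d^4\log(4/\delta)$. With probability at least $1-\delta$,
$$\tfrac12J_\gamma(K)\le\widehat J\le\tfrac43J_\gamma(K),\qquad T_\gamma(K)\le\widehat T\le2T_\gamma(K).$$

### 3.2 Learning to Stabilize with the Square-Root Rule

We treat the inner loop as a black box. It receives a policy and an upper bound $\nu$ on its cost. Except with a prescribed probability, it returns an $\epsilon$-stationary policy of no greater cost. The zeroth-order PG method of [1, Theorem 1] provides this guarantee.

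> **Algorithm 1: Square-Root Discount Method**
>
> **Input:** $K_0=0$, $\gamma_0$, a bound $\nu_0\ge J_{\gamma_0}(0)$, accuracy $\epsilon$, failure probability $\delta$.
>
> For $k=0,1,\dots$, with $\delta_k=\delta/(2(k+1)(k+2))$:
> 1. Run the inner loop on $J_{\gamma_k}$ from $K_k$, with bound $\nu_k$ and failure probability $\delta_k$. Call the result $K_{k+1}$.
> 2. Compute $\widehat J$ and $\widehat T$ at $(\gamma_k,K_{k+1})$, with $\tau=\lceil6\nu_k\rceil$ and $N=\lceil5d^4\log(4/\delta_k)\rceil$.
> 3. Set $\gamma_{k+1}=\gamma_k\exp\big(1/(6\widehat T)\big)$ and $\nu_{k+1}=3\widehat J$.
> 4. If $\gamma_{k+1}\ge1$, return $K_{k+1}$.

**Discussion.** The rule is suggested by the following heuristic. Along one smooth branch of stationary policies, the derivative of the cost with respect to $\log\gamma$ equals $W$. Hence $\int W\,\mathrm d\log\gamma\le\overline J$, and Cauchy–Schwarz bounds $\int\sqrt{1+W}\,\mathrm d\log\gamma$ by $L+\sqrt{\overline JL}$. The next section gives a proof that allows inexact stationarity and arbitrary jumps between branches.

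## 4 Algorithm Analysis

### 4.1 Convergence Analysis

**Theorem 1.** There are constants $\Gamma=(2n)^{O(mp)}$ and $\Gamma'$, depending only on $(n,m,p)$, with the following property. Under Assumptions 1–2, with probability at least $1-\delta$, Algorithm 1 returns a stabilizing policy after $k'$ stages, where
$$k'\le1+\min\Big\{12\overline JL,\quad 24L+70\sqrt{\Gamma\,\overline JL},\quad 24L+\Gamma'\sqrt{\overline J}\Big\}.$$

**Theorem 2.** Let Assumption 1 hold and let $J_1^\star<\infty$. Suppose that the inner loop guarantees $J_{\gamma_k}(K_{k+1})\le J^\star_{\gamma_k}+\Delta$ in place of $\epsilon$-stationarity. Then, with probability at least $1-\delta$, Algorithm 1 returns a stabilizing policy after $k'$ stages, where
$$k'\le1+(24+3456\Delta)L+170\sqrt{J_1^\star L}.$$

**Comparison with known bounds.** The first bound in Theorem 1 has the order obtained in [1]. The second is polynomial in $n$ for fixed $m,p$, and the third shows that $\gamma_0$ enters only additively. For state feedback, PG meets the hypothesis of Theorem 2 by gradient dominance [2]. Theorem 2 therefore also improves the quartic and linear stage counts of [4, 5], with no dependence on the dimension.

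The proof of Theorem 1 rests on the next lemma, proved in Appendix B. It says that near-stationary policies with large $W$ occur for few discount factors.

**Lemma 4.** Let $\nu,w,r>0$ and $\epsilon\ge0$ satisfy $\epsilon r\le\nu$. Let $E$ be the projection onto the $\gamma$-axis of
$$X=\{(\gamma,K)\in\mathcal K_\epsilon:\ \|K\|_F\le r,\ J_\gamma(K)\le\nu,\ W_\gamma(K)\ge w\}.$$
Then $E$ is a union of at most $\Gamma$ intervals or points, and
$$|E|:=\int_E\frac{\mathrm d\gamma}{\gamma}\le\min\Big\{\frac{\Gamma\nu}{w},\ \Gamma_1\log\Big(2+\frac\nu w\Big)\Big\}.$$
Here $\Gamma=(2n)^{O(mp)}$ and $\Gamma_1$ depend only on $(n,m,p)$.

**Proof of Theorem 1.** Write $T_k=T_{\gamma_k}(K_{k+1})$. Suppose that $J_{\gamma_k}(K_k)\le\nu_k$, which is true for $k=0$. By Lemmas 2 and 3, except with probability $2\delta_k$,
$$\frac1{12T_k}\le\log\frac{\gamma_{k+1}}{\gamma_k}\le\frac1{6T_k},\qquad J_{\gamma_{k+1}}(K_{k+1})\le\nu_{k+1}\le4J_{\gamma_k}(K_{k+1}).\tag{3}$$
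By induction and a union bound, (3) holds at every stage with probability at least $1-\delta$. We work on this event. In particular, the returned policy is stabilizing.

By (3), at most $1+12uL$ stages have $T_k\le u$. Lemma 1 gives $T_k\le\overline J$, which proves the first bound.

Let $\mathcal I(u)$ be the set of stages with $u<T_k\le2u$. For every $u_0\ge2$,
$$k'\le1+12u_0L+\sum_{j\ge0}\#\mathcal I(2^ju_0).\tag{4}$$
For $u\ge2$ and $k\in\mathcal I(u)$, we have
$$W_{\gamma_k}(K_{k+1})\ge u^2/2,\qquad \log\gamma_{k+1}-\log\gamma_k\ge1/(24u).\tag{5}$$

The quantities $J$, $W$ and $\nabla J$ depend on $K$ only through $KC$. We may therefore replace $K_{k+1}$ by $K_{k+1}CC^+$, where $C^+$ is the pseudoinverse. By Lemma 1, this policy has Frobenius norm at most $r=\sqrt{\overline J}/\sigma_C$. Assumption 2 and $\overline J\ge1$ give $\epsilon r\le\overline J$.

Apply Lemma 4 with $\nu=\overline J$ and $w=u^2/2$. By (5), the points $\gamma_k$ with $k\in\mathcal I(u)$ lie in $E$, and their logarithms are at least $1/(24u)$ apart. Hence
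$$\#\mathcal I(u)\le\Gamma+24u|E|.\tag{6}$$
The set $\mathcal I(u)$ is empty for $u\ge\overline J$. The first estimate of $|E|$ thus yields $\#\mathcal I(u)\le49\Gamma\overline J/u$ for all $u\ge2$, so the sum in (4) is at most $98\Gamma\overline J/u_0$. Choosing $u_0=2+3\sqrt{\Gamma\overline J/L}$ proves the second bound.

For the third bound, take $u_0=2$. The terms with $u>\sqrt{\overline J}$ contribute at most $98\Gamma\sqrt{\overline J}$. For the others, (6) gives
$$\#\mathcal I(u)\le\Gamma+24\Gamma_1u\log(2+2\overline J/u^2).$$
The sum of these over powers of two $u\le\sqrt{\overline J}$ is $O((\Gamma+\Gamma_1)\sqrt{\overline J})$. ∎

**Proof of Theorem 2.** Relations (3)–(5) did not use stationarity, and $T_k\le J_1^\star+\Delta$ ensures termination. Let $u\ge\max\{2,288\Delta\}$, $h=1/(24u)$ and $k\in\mathcal I(u)$. Lemma 2 and (5) give
$$J^\star_{e^{-h}\gamma_k}\le J_{\gamma_k}(K_{k+1})-\frac u{144}\le J^\star_{\gamma_k}-\frac u{288}.$$
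The intervals $(e^{-h}\gamma_k,\gamma_k]$, $k\in\mathcal I(u)$, are disjoint by (5). Since $J_\gamma^\star$ is nonnegative and nondecreasing, $\#\mathcal I(u)\le288J_1^\star/u$. Now use (4) with $u_0=2+288\Delta+7\sqrt{J_1^\star/L}$. ∎

### 4.2 Sample Complexity

Here we suppress logarithms and the dependence on the dimensions, $d$ and the matrix norms. With the parameters of [1, Theorem 1], an inner loop with cost bound $\nu$ takes $O(\nu^6/\epsilon^2)$ steps of $O(\nu^9/\epsilon^2)$ rollouts each.

In [1], the stages after the first have $\nu_k=O(\overline J^3)$, and together they use $O(\overline J^{46}/\epsilon^4)$ rollouts. In Algorithm 1 they have $\nu_k\le4\overline J$ by (3), and the total becomes $O(\overline J^{15.5}/\epsilon^4)$. Most of this saving comes from keeping the warm-start cost within a constant factor, a property that [4] obtains by a search over $\gamma$. We do not claim that this exponent is optimal.

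## 5 Lower Bounds

We give two families of systems. Both results concern discount chains, and neither is a lower bound for arbitrary learning algorithms.

### 5.1 An Example with Two Sensors

Fix an integer $q\ge1$ and a real number $\mu\ge4$. The state is $(\xi,z_0,\dots,z_{q+1})$, and a superscript $+$ denotes the next time step:
$$\begin{gathered}\xi^+=2\xi+u,\qquad z_0^+=0,\qquad z_j^+=\mu z_{j-1}\ \ (1\le j\le q),\qquad z_{q+1}^+=z_q,\\ y=(\xi+z_q,\ z_{q+1})^\top.\end{gathered}\tag{7}$$
Take $Q=I$, $R=1$ and $\gamma_0=1/5$, and note that $\sigma_C=1$. The first sensor is corrupted by a large transient error, which the second sensor reveals one step later. For $K=(a,b)$, the only closed-loop eigenvalue that can be nonzero is $\lambda=2-a$. The stabilizing set is thus the convex strip $1<a<3$.

**Theorem 3.** For $0\le\epsilon\le1$, system (7) satisfies Assumption 2, and both $\overline J$ and $J_1^\star$ are $\Theta(\mu^{2q})$. There is an absolute constant $c>0$ such that every discount chain has
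$$k'\ge c\sqrt{\overline J}/q .$$

**Tightness.** Fix $q$ and let $\mu\to\infty$. Then Theorems 1 and 2 have the optimal order in the cost for $m=1$, $p=2$ and every $n\ge4$. For $q=1$, every policy has cost at least $\mu^2/5$, so the rule of [1] takes $\Theta(\overline J)$ stages. Alternatively, fix $\mu=4$. Then all matrix norms are bounded, and every chain has $\Omega(4^n/n)$ stages.

**The mechanism.** The second sensor lets the controller undo its reaction to the error. The large part of the cost, of weight $\Lambda=\sum_{j=0}^q(\gamma\mu^2)^j$, then barely involves the slow mode and favors a small gain $a$. It is opposed only by a term of order $1/\text{margin}$. The two balance at a margin of order $\Lambda^{-1/2}$. The next lemma, proved in Appendix C, makes this precise.

**Lemma 5.** There is an absolute constant $C_1$ such that, for $\epsilon\le1$, every $(\gamma,K)\in\mathcal K_\epsilon$ satisfies $J_\gamma(K)\le C_1\mu^{2q}$. If also $a\ge1/2$, then $1-\gamma\lambda^2\le C_1\Lambda^{-1/2}$.

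**Proof of Theorem 3.** The $z$-states alone contribute at least $\mu^{2q}$ to $J_1$. The sublevel sets of $J_1$ are compact by Lemma 1, so a minimizer exists. With Lemma 5, this gives $\mu^{2q}\le J_1^\star\le\overline J\le C_1\mu^{2q}$.

Take any chain, and replace $\gamma_{k'}$ by $1$. Consider a stage with $\gamma_{k+1}\ge3/4$. Its policy $K_{k+1}$ satisfies $\gamma_{k+1}\lambda^2<1$, and hence $a\ge1/2$. By Lemma 5,
$$\gamma_{k+1}-\gamma_k\le1-\frac{\gamma_k}{\gamma_{k+1}}<1-\gamma_k\lambda^2\le C_1(\gamma_k\mu^2)^{-q/2}.\tag{8}$$

Since $k'\ge1$, we may assume that $\mu^q$ exceeds any given absolute constant. We have $\gamma_k\mu^2\ge\mu^{4/5}$ and $q\le\log_4(\mu^q)$, so the right side of (8) is then at most $1/(4q)$.

Every stage with $\gamma_{k+1}>1-1/(4q)$ therefore has $\gamma_k\ge1-1/(2q)$, and so $\gamma_k^q\ge1/2$. By (8), it advances $\gamma$ by at most $\sqrt2C_1\mu^{-q}$. These stages cover an interval of length $1/(4q)$, so there are $\Omega(\mu^q/q)$ of them. ∎

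This obstruction requires partial observation. For comparison, we record a model-based fact about state feedback. Its proof, in Appendix C, uses a determinant potential in the spirit of interior-point methods.

**Proposition 1.** If $C=I$ and $J_1^\star<\infty$, there is a discount chain of exact minimizers with $k'\le1+(2n+1)\log_2J_1^\star+2\log_2(1/\gamma_0)$.

### 5.2 Block-Diagonal Systems of Growing Dimension

We now consider $M$ decoupled single-input single-output systems with diagonal gains, a structure also discussed in [1, Appendix D]. Gradients, $\mathcal K_\epsilon$ and $\overline J$ refer to diagonal policies.

Call an inner loop *local* if it consists of steps $K\leftarrow K-\eta G$ within $\mathcal S_\gamma$, where
$$\eta>0,\qquad\|G-\nabla J_\gamma(K)\|_F\le1,\qquad\|\eta G\|_F\le1/M .$$
The tolerances in [1, Theorem 1] are stricter. They give gradient errors of at most $\epsilon/3$ and steps of length at most $\nu^{-3/2}$, with $\nu\ge n$.

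**Theorem 4.** There is an absolute constant $L>0$ such that the following holds for all large $M$. There is a system with $M$ blocks of order four, with $R=I$ and with $\|A\|,\|B\|,\|C\|,\|Q\|$ bounded by an absolute constant, such that for $\gamma_0=e^{-L}$ and $\epsilon\le1$:

1. the policy $I/2$ is stabilizing, and $4M\le\overline J=O(M\log M)$;
2. every discount chain produced from $K_0=0$ by a local inner loop has $k'\ge M=\Omega(\overline J/\log\overline J)$.

Each block is a rescaled copy of
$$A_\circ=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\0&0&-1&0\end{bmatrix},\qquad B_\circ=\begin{bmatrix}0\\0\\0\\1\end{bmatrix},\qquad C_\circ=-\begin{bmatrix}1&0&1+\beta&1\end{bmatrix},$$
where $\beta>0$ is small. The weights are $R_\circ=1$ and $Q_\circ=I+\psi\psi^\top$, with $\psi=(10,1,10,0)^\top$. Let $\mathcal J(\theta,s)$ be the cost of the scalar gain $\theta$ at discount factor $e^{-s}$. The next lemma is proved in Appendix C.

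**Lemma 6.** There are absolute constants $L,C_2>0$ such that, for $0<\beta\le L$ and $|s|\le L$:

1. $\rho(A_\circ-\theta B_\circ C_\circ)\ge1$ for $\theta\le0$, and $\mathcal J(1/2,s)<\infty$.
2. If $\theta^2\le\beta$ and $s\ge4\beta$, then $\mathcal J<\infty$ and $\partial_\theta\mathcal J>1$.
3. If $\mathcal J<\infty$ and $|\partial_\theta\mathcal J|\le1$, then either $\mathcal J\le C_2$, or $s\ge\beta/3$ and $\mathcal J\le C_2/s$.

**Proof of Theorem 4.** Set $\beta=L/(4(M+1))$. For $1\le i\le M$, let block $i$ be $(e^{2i\beta}A_\circ,e^{2i\beta}B_\circ,C_\circ)$. For $K=\operatorname{diag}(\theta_1,\dots,\theta_M)$,
$$J_\gamma(K)=\sum_{i=1}^M\mathcal J(\theta_i,s_i(\gamma)),\qquad s_i(\gamma)=\log(1/\gamma)-4i\beta .$$
We have $|s_i|\le L$ on $[\gamma_0,1]$, with $s_i(\gamma_0)\ge4\beta$ and $s_i(1)<0$. Part 1 of Lemma 6 shows that $I/2$ is stabilizing. Since the $s_i$ are spaced $4\beta$ apart, part 3 gives
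$$4M\le\overline J\le C_2M+C_2\sum_{l=0}^{M-1}\frac1{\beta/3+4l\beta}=O(M\log M).$$

Let $M$ be so large that $1/M\le\sqrt\beta$, and fix $i$. While $s_i\ge4\beta$, local steps preserve the inequality $\theta_i\le0$. Indeed, a step from $\theta_i<-\sqrt\beta$ is too short to reach zero, and a step from $\theta_i\in[-\sqrt\beta,0]$ decreases $\theta_i$ by part 2.

Let $k\ge1$ be the first index with $s_i(\gamma_k)<4\beta$. Then $K_k$ has $\theta_i\le0$. Since $K_k\in\mathcal S_{\gamma_k}$, part 1 forces $s_i(\gamma_k)>0$. The chain therefore visits each of the $M$ disjoint windows $\{\gamma:0<s_i(\gamma)<4\beta\}$. ∎

**Remark 2.** For unrestricted gains, $J_\gamma(SKS)=J_\gamma(K)$ for every diagonal sign matrix $S$, so the gradient at a diagonal policy is diagonal. Exact gradient descent with short steps therefore also needs $M$ stages on the unrestricted problem, and each stage ends at cost $O(M\log M)$. We have not bounded the cost of nondiagonal stationary policies.

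## 6 Conclusion

In fixed dimension, $O(\sqrt{\overline J})$ discount updates suffice for output feedback stabilization, and a rule computed from ordinary rollouts achieves this. No schedule does better, even with four states, one input and two outputs. When the dimension grows, the square root survives for near-optimal inner solutions but fails for local search over diagonal gains. We leave open the best dependence of $\Gamma$ on the dimensions, and the worst-case exponent for systems with one input and one output.

## Appendix A Proofs of Preliminary Results

We abbreviate $J_\gamma(K)$, $W_\gamma(K)$ and $T_\gamma(K)$ by $J$, $W$ and $T$.

### A.1 Proof of Lemma 1

Since $H_K\succeq I$, we have $(\gamma\rho(A_K)^2)^l\le\gamma^l\|A_K^l\|^2\le c_l$. Summing over $l$ gives $(1-\gamma\rho(A_K)^2)^{-1}\le J$. The same inequality gives $c_{t+l}\le c_t\gamma^l\|A_K^l\|^2\le c_tc_l$. Next, $J\ge c_0\ge1+\|KC\|_F^2$. Finally,
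$$T^2\le J+W=\sum_{t,l\ge0}c_{t+l}\le J^2.\qquad∎$$

### A.2 Proof of Lemma 2

We have $\sum_{t=1}^{\lfloor3T\rfloor}t>3T(3T-1)/2>4(T^2-1)=4W$. Hence some integer $t_0\in[1,3T]$ satisfies $c_{t_0}\le1/4$.

Let $Z_t=\sum_{l\ge t}c_l$ and $W_0=\sum_{t=1}^{t_0}Z_t$. Since $W=\sum_{t\ge1}Z_t$, Lemma 1 gives
$$Z_{t+t_0}\le Z_t/4,\qquad \tfrac34W\le W_0\le W.\tag{A.1}$$
Note that $ht_0\le1/2$. Summing by parts and grouping the terms in blocks of length $t_0$,
$$J_{e^h\gamma}(K)-J=\sum_{t\ge1}(e^{ht}-e^{h(t-1)})Z_t\le hW_0\sum_{j\ge0}\frac{e^{(j+1)/2}}{4^j}\le3hW\le\frac T2\le\frac J2 .$$
In particular, the new cost is finite, so $K\in\mathcal S_{e^h\gamma}$. Similarly,
$$J-J_{e^{-h}\gamma}(K)=\sum_{t\ge1}(e^{-h(t-1)}-e^{-ht})Z_t\ge he^{-1/2}W_0\ge\tfrac13hW.\qquad∎$$

### A.3 Proof of Lemma 3

We have $\tau\ge6T\ge2t_0$. By (A.1),
$$J\ge\mathbb E\widehat J\ge Z_0-Z_{t_0}\ge\tfrac34J,\qquad W\ge\mathbb E\widehat W\ge\sum_{t=1}^{t_0}(Z_t-Z_{t+t_0})\ge\tfrac9{16}W .$$
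For either estimator, the value from one rollout is a positive semidefinite quadratic form in $x_0$ whose trace equals its mean. It therefore lies between zero and $d^2$ times that mean. By Hoeffding's inequality, both estimators have relative error at most $1/3$ about their means, except with probability $4\exp(-2N/(9d^4))\le\delta$. On this event, $J/2\le\widehat J\le4J/3$ and $W\le3\widehat W\le4W$. ∎

## Appendix B Proof of Lemma 4

We use the Tarski–Seidenberg theorem and two further standard facts.

**(F1)** [15, Theorem 14.16] Let a subset of $\mathbb R^{a+b}$, with $b\le2$, be a Boolean combination of sign conditions on $s$ polynomials of degree at most $D\ge2$. Its projection to $\mathbb R^b$ has such a description with $(sD)^{O(a)}$ polynomials of degree $D^{O(a)}$. For $b=1$, it therefore has $(sD)^{O(a)}$ connected components.

**(F2)** [16, Chapter 2] A semialgebraic function of one variable is $C^1$ outside a finite set. If it is defined near $+\infty$, it is bounded there by a polynomial.

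**Step 1: Describing $X$.** Let $\Phi=\det(I-\gamma A_K\otimes A_K)$, and for $\Phi\ne0$ let $P$ solve $P=H_K+\gamma A_K^\top PA_K$. By Cramer's rule, $\Phi$ and the entries of $\Phi P$ are polynomials of degree $O(n^2)$ in $(\gamma,K)$. By Lyapunov's theorem, $K\in\mathcal S_\gamma$ exactly when $\Phi>0$ and the leading principal minors of $\Phi P$ are positive.

The functions $J=\operatorname{tr}P$, $W$ and $\nabla J$ are rational with denominator $\Phi^2$. Thus $X$ is defined by $O(n)$ inequalities of degree $O(n^3)$. By (F1), $E$ has $(2n)^{O(mp)}$ components. The set $X$ is compact, because Lemma 1 gives $\gamma\rho(A_K)^2\le1-1/\nu$ on it.

**Step 2: Selecting a curve.** For $\gamma\in E$, consider minimizing $\langle\ell,K\rangle$ over the fiber $\{K:(\gamma,K)\in X\}$. The minimum is a Lipschitz function of $\ell\in\mathbb R^{m\times p}$, and so is differentiable almost everywhere. Wherever it is differentiable, the minimizer is unique, since it equals the gradient.

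By Fubini's theorem, we can fix $\ell$ so that the minimizer $K(\gamma)$ is unique for almost every $\gamma\in E$. The exceptional set is semialgebraic and null, hence finite. By (F2), $K(\cdot)$ is $C^1$ on an open set $E'\subseteq E$ with $E\setminus E'$ finite.

**Step 3: Bounding its variation.** Let $f(\gamma,K)$ be either $J_\gamma(K)$ or an entry of $K$. For $v\in\mathbb R$, let $Y$ and $Y_v$ be the images of $X$ and $X\cap\{f=v\}$ under $(\gamma,K)\mapsto(\gamma,\langle\ell,K\rangle)$. Define
$$F_v=\{\gamma:\ \text{some }(\gamma,y)\in Y_v\text{ admits no }(\gamma,y')\in Y\text{ with }y'<y\}.$$
Use (F1) to eliminate $K$, then $y'$, then $y$. This shows that $F_v$ has at most $\Gamma_0=(2n)^{O(mp)}$ components.

The set $F_v\cap E'$ is the $v$-level set of $\gamma\mapsto f(\gamma,K(\gamma))$ on $E'$. These level sets are disjoint, so only countably many contain an interval. For every other $v$, the set $F_v$ is finite, and so has at most $\Gamma_0$ points. The integral of the absolute derivative of a $C^1$ function equals the integral of its number of preimages. Hence
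$$\int_{E'}\Big|\frac{\mathrm d}{\mathrm d\gamma}J_\gamma(K(\gamma))\Big|\,\mathrm d\gamma\le\Gamma_0\nu,\qquad\int_{E'}\|K'(\gamma)\|_F\,\mathrm d\gamma\le2mp\,\Gamma_0r.$$

**Step 4: The first estimate.** On $E'$, the chain rule and (2) give
$$\frac w\gamma\le\frac{W_\gamma(K(\gamma))}\gamma=\frac{\mathrm d}{\mathrm d\gamma}J_\gamma(K(\gamma))-\langle\nabla J_\gamma(K(\gamma)),K'(\gamma)\rangle .$$
Integrating yields $w|E|\le\Gamma_0(\nu+2mp\,\epsilon r)\le(1+2mp)\Gamma_0\nu$. Let $\Gamma$ be the larger of $(1+2mp)\Gamma_0$ and the component bound of Step 1.

**Step 5: The second estimate.** Fix $(n,m,p)$. For $x>0$, consider all data $(A,B,C,Q,R,\gamma_0,\epsilon,r,\nu,w)$ allowed in the lemma with $\nu/w\le x$. Let $\Psi(x)$ be the supremum of $\gamma''/\gamma'$ over these data and over all intervals $[\gamma',\gamma'']\subseteq E$. Set $\Psi(x)=1$ if there are no such intervals.

Step 4 gives $\Psi(x)\le e^{\Gamma x}<\infty$. The function $\Psi$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. By (F2), $\Psi(x)\le(2+x)^\alpha$ for some $\alpha=\alpha(n,m,p)$. Summing over the components of $E$ gives $|E|\le\Gamma\alpha\log(2+\nu/w)$. ∎

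## Appendix C Proofs Omitted in Section 5

### C.1 Proof of Lemma 5

**Step 1: The cost.** The cost is the sum of the costs from the coordinate initial states. The $z$-states contribute a term $J^z=O(\mu^{2q})$ that does not depend on $K$. Put
$$P=\frac{1+a^2}{1-\gamma\lambda^2}\ge1,\qquad v=b+a\lambda .$$
The contributions of $\xi$ and $u$ are as follows.

- From $\xi=1$, the contribution is $P$.
- From $z_{q+1}=1$, it is $b^2(1+\gamma P)$.
- From $z_q=1$, the first two inputs are $-a$ and $2a-v$, and $\xi$ takes the values $0,-a,-v$. After that the $z$-states vanish.
- From $z_{q-j}=1$, the last response is delayed by $j$ steps and multiplied by $\mu^j$.

Hence
$$J_\gamma=J^z+P+b^2(1+\gamma P)+\Lambda\big[(1+\gamma)a^2+\gamma(2a-v)^2+\gamma^2Pv^2\big].\tag{C.1}$$

We use $(a,v)$ as coordinates, with $b=v-a(2-a)$. Since $\gamma\in[1/5,1]$ and $|\lambda|<\sqrt5$, both partial derivatives of $J_\gamma$ are $O(1)$ on $\mathcal K_\epsilon$. From
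$$\tfrac12\partial_vJ_\gamma=(1+\gamma P)\big[(1+\gamma\Lambda)v-a\lambda\big]-2\gamma\Lambda a$$
we obtain
$$v=v_0+O(1/\Lambda),\qquad v_0=\frac{2a}{1+\gamma P}.\tag{C.2}$$
In particular, $v$ and $b$ are $O(1)$. The other derivative is
$$\partial_aJ_\gamma=P'(1+\gamma b^2+\gamma^2\Lambda v^2)+\Lambda\big[2(1+\gamma)a+4\gamma(2a-v)\big]+O(P),\tag{C.3}$$
where $P'=(2aP-2\gamma\lambda P^2)/(1+a^2)$.

**Step 2: The cost bound.** If $P$ exceeds an absolute constant, then $|\lambda|\ge1/2$ and $|P'|=\Omega(P^2)$. The coefficient of $P'$ in (C.3) is at least one. Thus $P^2=O(P+\Lambda)$, which gives $P=O(\sqrt\Lambda)$. Now (C.2) gives $v=O(1/P)$, and (C.1) gives $J_\gamma=O(\mu^{2q})$.

**Step 3: The margin bound.** Let $a\ge1/2$. Substitute (C.2) into (C.3) and use $|P'|=O(P^2)$. This yields
$$\Lambda\big[\gamma^2P'v_0^2+2(1+\gamma)a+4\gamma(2a-v_0)\big]=O(P^2).$$
Let $\vartheta=\gamma P/(1+\gamma P)\in(0,1)$, so that $\gamma Pv_0=2a-v_0=2a\vartheta$. Since $a\lambda=a(2-a)\le1$,
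$$\gamma^2P'v_0^2\ge-8\gamma a\vartheta\,\frac{a\lambda\vartheta}{1+a^2}\ge-8\gamma a\vartheta=-4\gamma(2a-v_0).$$
The bracket is therefore at least $2(1+\gamma)a\ge1$. Hence $\Lambda=O(P^2)$, and $1-\gamma\lambda^2=(1+a^2)/P=O(\Lambda^{-1/2})$. ∎

### C.2 Proof of Proposition 1

Let $K_{k+1}$ be optimal at $\gamma_k$, with value matrix $P_k$. Put $a_k=1-\gamma_k\rho(A_{K_{k+1}})^2$, which lies in $[1/J_1^\star,1]$ by Lemma 1. The choice $\gamma_{k+1}=\gamma_k/(1-a_k/2)$ defines a discount chain, and $I\preceq P_{k-1}\preceq P_k$.

Let $v$ be an eigenvector of $A_{K_{k+1}}$ for an eigenvalue of largest modulus, and let $H=H_{K_{k+1}}$. An optimal state feedback is optimal from every initial state, so
$$v^*P_kv=\frac{v^*Hv}{a_k},\qquad v^*P_{k-1}v\le\frac{v^*Hv}{1-(1-a_{k-1}/2)(1-a_k)} .$$
All eigenvalues of $P_{k-1}^{-1}P_k$ are at least one. Its determinant is therefore at least $v^*P_kv/v^*P_{k-1}v$, and
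$$\frac{\gamma_k\det P_k}{\gamma_{k-1}\det P_{k-1}}\ge1+\frac{a_{k-1}}{2a_k}\ge\sqrt{\frac{2a_{k-1}}{a_k}} .$$
Multiplying over $1\le k<k'$ gives $(J_1^\star)^n/\gamma_0\ge2^{(k'-1)/2}(J_1^\star)^{-1/2}$. ∎

### C.3 Proof of Lemma 6

Throughout, $\beta\ge0$ is small. The closed-loop characteristic polynomial is
$$\chi(z)=z^4+z^2-\theta\big(z^3+(1+\beta)z^2+1\big).$$

**Step 1: The poles near $\pm\mathrm i$.** Near $\theta=0$ there is an analytic factorization $\chi=(z^2+\sigma z+\omega)(z^2+\alpha_1z+\alpha_0)$, with $\omega=1$ at $\theta=0$. The first factor has roots $\lambda,\bar\lambda$ near $\pm\mathrm i$, so $\omega=|\lambda|^2$. Comparing coefficients gives
$$\alpha_0=-\frac\theta\omega,\qquad\alpha_1=-\frac{\theta^2}{\omega^2+\theta},\qquad\sigma=-\frac{\theta\omega^2}{\omega^2+\theta},$$
$$(1-\omega)\Big(1+\frac\theta\omega\Big)=\beta\theta+\frac{\theta^3\omega^2}{(\omega^2+\theta)^2}.$$
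Thus $1-\omega$ has the sign of $\theta$. With $\zeta=\beta+3\theta^2$, we also get
$$1-\omega=O(|\theta|\zeta),\qquad-\partial_\theta\omega=(1+O(|\theta|))\,\zeta.\tag{C.4}$$

**Step 2: The stabilizing interval.** For $z=e^{\mathrm i\phi}$,
$$\operatorname{Im}\big(z^{-3}\chi(z)\big)=\theta\sin\phi\,(\beta+4\cos^2\phi).$$
At $z=\pm\mathrm i$, the real part of $z^{-3}\chi(z)$ is $-\theta$. For $\theta\ne0$, the only possible roots on the unit circle are therefore $\pm1$, where
$$\chi(1)=2-(3+\beta)\theta,\qquad\chi(-1)=2-(1+\beta)\theta .$$
By Step 1 and continuity of the roots, the spectral radius exceeds one for $\theta<0$ and is less than one for $0<\theta<2/(3+\beta)$. For larger $\theta$ it exceeds one, because $\chi(1)<0$. This proves part 1 for small $L$.

**Step 3: The cost near $\theta=0$.** The spectral projector of $\lambda$ is $vw^\top$. Here $v=(1,\lambda,\lambda^2,\lambda^3)^\top$, and $w$ is the coefficient vector of $\chi(z)/((z-\lambda)\chi'(\lambda))$.

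Split each power of the closed-loop matrix into its components for $\lambda$, for $\bar\lambda$, and for the two eigenvalues near zero. The only product of two eigenvalues that is close to $1$ is $\lambda\bar\lambda$. Summing the cost series therefore gives
$$\mathcal J=\frac gD+f,\qquad D=1-e^{-s}\omega,\qquad g=2\,v^*(Q_\circ+\theta^2C_\circ^\top C_\circ)v\,\|w\|^2 .$$
The functions $f$ and $g$ are analytic near $(\theta,\beta,s)=0$, and $\mathcal J$ is finite there exactly when $D>0$.

At $\beta=0$, the following identities hold up to $O(\theta^2)$:
$$|\lambda|=1,\quad1+\lambda^2=\theta\lambda,\quad v^*Q_\circ v=5+20\theta,\quad|\chi'(\lambda)|^2=4+8\theta,\quad\|w\|^2=\tfrac12-\theta .$$
Hence $g=5+10\theta+O(\theta^2)$ at $\beta=0$. Together with (C.4), this gives
$$D^2(\partial_\theta\mathcal J-\eta)=(10+o(1))D-(5+o(1))\zeta,\qquad D=(1+o(1))s+o(1)\zeta,\tag{C.5}$$
as $(\theta,\beta,s)\to0$, uniformly for $|\eta|\le1$.

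Fix a sufficiently small $\kappa>0$, and let $|\theta|,\beta,|s|\le\kappa$. If $\theta^2\le\beta$ and $s\ge4\beta>0$, then $\zeta\le s$. In that case (C.5), with $\eta=1$, gives $D>0$ and $\partial_\theta\mathcal J>1$. This proves part 2 for $L\le\kappa^2$.

If instead $D>0$ and $|\partial_\theta\mathcal J|\le1$, take $\eta=\partial_\theta\mathcal J$. Then (C.5) shows that both $D$ and $s$ equal $(1/2+o(1))\zeta$. Hence $s\ge\beta/3$ and $\mathcal J=O(1/s)$. This proves part 3 for $|\theta|\le\kappa$.

**Step 4: The remaining gains.** Suppose that no choice of $L$ and $C_2$ gives $\mathcal J\le C_2$ at all points with $|\theta|\ge\kappa$, $\mathcal J<\infty$ and $|\partial_\theta\mathcal J|\le1$. Then there is a sequence of such points with $\beta,s\to0$ and $\mathcal J\to\infty$.

The gains in this sequence are bounded, since $|\theta|$ is the modulus of the closed-loop determinant. Any limit gain has spectral radius one at $\beta=0$. It is nonzero, so it equals $2/3$ by Step 2.

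At that gain, $1$ is a simple root of $\chi$ with derivative $9/8$ in $\theta$, and the other roots lie inside the unit circle. Let $\tilde\lambda$ be its analytic continuation. As in Step 3,
$$\mathcal J=\frac{\tilde g}{1-e^{-s}\tilde\lambda^2}+\tilde f$$
nearby, with $\tilde f,\tilde g$ analytic and $\tilde g>0$. Hence $|\partial_\theta\mathcal J|\to\infty$ along the sequence, a contradiction. This completes part 3. ∎
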